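\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\def\RR{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\tr{\operatorname{tr}}
\def\sr{\operatorname{sr}}
\def\diag{\operatorname{diag}}
\def\rank{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Price of Positivity in Kronecker Product Expansions of Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a $pq\times pq$ covariance matrix that is close to a short sum of Kronecker products must be close to a short sum that is itself a covariance matrix. We compare the best unconstrained $r$-term approximation in Frobenius norm with the best positive semidefinite approximation having $k$ additional terms. For $r=1$ positivity is known to be free. For $r\ge2$, $k\ge1$ and $r+k=o(\min(p,q)^2)$, we prove that the worst-case ratio of the two errors is $(1+o(1))\min(p,q)/\sqrt{k}$. For $k=0$ it is infinite. Thus a constant-factor guarantee requires a constant fraction of the maximal separation rank, and this remains true for matrices of bounded condition number. In contrast, the sum of the discarded Kronecker singular values bounds the positive semidefinite error in all dimensions, with three additional terms and with the optimal constant one. The reason is that the least correction making a symmetric matrix positive semidefinite, measured in the permuted nuclear norm, can always be taken to be a single Kronecker product. As an application, we show that the permuted rank-penalized least squares (PRLS) estimator can be indefinite with high probability even when samples far outnumber variables. We correct it by one Kronecker term and prove an oracle inequality for the corrected estimator.
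\end{abstract}

\begin{IEEEkeywords}
Structured covariance estimation, Kronecker product decompositions, separation rank, positive semidefinite approximation, oracle inequalities.
\end{IEEEkeywords}

\section{Introduction}
The covariance of a $p\times q$ data array, such as $p$ time samples from $q$ sensors, is often summarized by a short Kronecker expansion
\begin{equation}\label{eq:model}
\Sigma\approx\sum_{j=1}^r A_j\otimes B_j,\qquad A_j\in\RR^{p\times p},\quad B_j\in\RR^{q\times q}.
\end{equation}
The least number of terms needed to represent a matrix is its \emph{separation rank}. Van Loan and Pitsianis \cite{VLP} showed that the best approximation (\ref{eq:model}) in Frobenius norm comes from the singular value decomposition (SVD) of a rearrangement of $\Sigma$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ form the \emph{Kronecker spectrum}. The PRLS estimator of Tsiligkaridis and Hero \cite{TH} soft-thresholds the Kronecker spectrum of the sample covariance matrix. Its squared error is bounded by the approximation error $\sum_{j>r}\sigma_j^2$ plus a stochastic term. Later work treats functional data \cite{MSP} and gives dimension-free stochastic terms \cite{PR}.

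To serve in prediction, simulation or likelihood evaluation, the right side of (\ref{eq:model}) has to be positive semidefinite (psd). Theorem 1(2) of \cite{TH} asserts that PRLS is almost surely positive definite once the sample size satisfies $n\ge pq$. That assertion is incorrect, as we show in Section \ref{sec:prls}; the error bounds of \cite{TH} do not depend on it. Setting negative eigenvalues to zero restores positivity, but in general destroys the low separation rank. This leads to a question that is independent of any estimator: \emph{how much accuracy, or how many Kronecker terms, does positivity cost?}

The main contribution of this paper is a sharp answer. Let $e_r(\Sigma)$ be the Frobenius distance from $\Sigma$ to the matrices of separation rank at most $r$, and let $e_r^+(\Sigma)$ be the distance to those that are also psd. For $r\ge2$, $k\ge1$ and $r+k=o(\min(p,q)^2)$, we prove
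\begin{equation}\label{eq:intro1}
\sup_{\Sigma\succeq0}\frac{e^+_{r+k}(\Sigma)}{e_r(\Sigma)}=(1+o(1))\frac{\min(p,q)}{\sqrt k}.
\end{equation}
The discarded energy $\sum_{j>r}\sigma_j^2$ therefore does not control the error of the best psd model in high dimensions. The sum of the discarded singular values does. For all $p,q,r$ and all psd $\Sigma$,
\begin{equation}\label{eq:intro2}
e^+_{r+3}(\Sigma)\le\sum_{j>r}\sigma_j .
\end{equation}
If $3$ is replaced by any larger fixed number, the constant $1$ in (\ref{eq:intro2}) still cannot be lowered, and the $\ell_1$ norm cannot be replaced by an $\ell_s$ norm with $s>1$.

To our knowledge, the general comparisons available so far are the identity $e_1^+=e_1$, which follows from \cite{VLP}, and the elementary bound $e^+_{r+1}\le(1+\sqrt{pq})\,e_r$ obtained by adding a multiple of the identity. Forms of diagonal loading are used with Kronecker expansions in \cite{GTH,MSP}. Song and Hero \cite{SH} study the stronger requirement that every factor in (\ref{eq:model}) be psd, which typically cannot be met with any number of terms. In quantum information, separation rank is called operator Schmidt rank. Gaps between it and manifestly positive representations are proved in \cite{DSPC}, and \cite{DKN} gives positive approximations with errors proportional to a gauge of the whole matrix, rather than of its tail. For diagonal $\Sigma$ our problem becomes entrywise nonnegative low rank approximation, for which \cite{Bud} analyzes local algorithms under a transversality assumption.

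The paper is organized as follows. Section \ref{sec:not} fixes notation. Section \ref{sec:one} constructs the one-term correction. Section \ref{sec:approx} contains (\ref{eq:intro1}), (\ref{eq:intro2}) and a well-conditioned example. Section \ref{sec:prls} applies the results to PRLS. Proofs are in the Appendix.

\section{Notation}\label{sec:not}
All matrices are real, and we assume $p\le q$. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\preceq$ for the psd order on symmetric matrices. A $pq\times pq$ matrix $M$ has $q\times q$ blocks $M(i,j)$. The $p^2\times q^2$ matrix $\cR(M)$ has rows $\operatorname{vec}(M(i,j))^T$. The map $\cR$ preserves the trace inner product and takes Kronecker products to matrices of rank at most one. Put
\[
\sr(M)=\rank\cR(M),\qquad \|M\|_\otimes=\|\cR(M)\|_* ,
\]
and let $\sigma_j(M)$ be the singular values of $\cR(M)$ in decreasing order, padded with zeros. The SVD of $\cR(M)$ gives the \emph{Kronecker SVD} $M=\sum_j\sigma_jA_j\otimes B_j$, with orthonormal families $\{A_j\}$ and $\{B_j\}$.

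If $M$ is symmetric, the map $A\mapsto\sum_{i,j}A_{ij}M(i,j)$ commutes with transposition. Taking its SVD separately on symmetric and on skew-symmetric matrices, we may and do choose every term $A_j\otimes B_j$ to be symmetric. Define
\begin{align*}
e_r(\Sigma)&=\Big(\sum_{j>r}\sigma_j(\Sigma)^2\Big)^{1/2},\qquad T_r(\Sigma)=\sum_{j>r}\sigma_j(\Sigma),\\
e_r^+(\Sigma)&=\min\{\|\Sigma-\Sigma'\|_F:\ \Sigma'\succeq0,\ \sr(\Sigma')\le r\}.
\end{align*}
By the Eckart--Young--Mirsky theorem, $\sr(\Sigma-E)\le r$ implies $e_r(\Sigma)\le\|E\|_F$ and $T_r(\Sigma)\le\|E\|_\otimes$.

We identify $x\in\RR^p\otimes\RR^q$ with the $p\times q$ matrix $X$ for which $(A\otimes B)x$ corresponds to $AXB^T$. Up to the order of its columns, $\cR(xx^T)$ equals $X\otimes X$. Trace duality therefore gives
\begin{equation}\label{eq:test}
|x^TMx|\le\|X\|_2^2\,\|M\|_\otimes\le\|X\|_2^2\sqrt{\sr(M)}\,\|M\|_F .
\end{equation}
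The unit vector corresponding to $I_m/\sqrt m$ is denoted by $w_m$. The Kronecker spectrum of $w_mw_m^T$ consists of $m^2$ copies of $1/m$.

\section{One-Term Positivity Correction}\label{sec:one}
Every symmetric matrix lies below a single Kronecker product with the same permuted nuclear norm.

\begin{lemma}[Product Majorant]\label{lem:prod}
Let $E=\sum_j\sigma_jA_j\otimes B_j$ be the Kronecker SVD of a symmetric matrix, and set
\[
A=\Big(\sum_j\sigma_jA_jA_j^T\Big)^{1/2},\qquad B=\Big(\sum_j\sigma_jB_j^TB_j\Big)^{1/2}.
\]
Then $E\preceq A\otimes B$ and $\|A\otimes B\|_F=\|E\|_\otimes$.
\end{lemma}

The inequality in Lemma \ref{lem:prod} is an operator Cauchy--Schwarz inequality. It rests on the extremal property of the matrix geometric mean due to Pusz and Woronowicz \cite{PW} and Ando \cite{Ando}. It has the following consequence, which turns a nonconvex problem into a convex one.

\begin{theorem}\label{thm:one}
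For every symmetric $pq\times pq$ matrix $F$,
\begin{equation}\label{eq:sdp}
\min\{\|A\otimes B\|_F:\ A,B\succeq0,\ F+A\otimes B\succeq0\}
=\min\{\|E\|_\otimes:\ F+E\succeq0\}.
\end{equation}
A minimizer on the left is obtained by applying Lemma \ref{lem:prod} to any minimizer on the right.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The right side of (\ref{eq:sdp}) is a semidefinite program of size polynomial in $pq$. It need not be solved exactly, since Lemma \ref{lem:prod} converts any feasible point into a feasible product of equal cost.

\section{Approximation Error under the Positivity Constraint}\label{sec:approx}

\subsection{The Price of Positivity}
Let $\Pi_{p,q}(r,k)\in[0,\infty]$ be the least constant such that
\[
e^+_{r+k}(\Sigma)\le\Pi_{p,q}(r,k)\,e_r(\Sigma)\qquad\text{for all psd }\Sigma\in\RR^{pq\times pq}.
\]

\begin{theorem}[Price of Positivity]\label{thm:main}
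Let $r\ge2$ and $q\ge p>\lceil\sqrt{2r}\,\rceil$. Then $\Pi_{p,q}(r,0)=\infty$, and for every $k\ge1$,
\begin{equation}\label{eq:main}
\frac{p-\lceil\sqrt{2r}\,\rceil}{\sqrt k}-1\ \le\ \Pi_{p,q}(r,k)\ \le\ \beta(p,k)+1,
\end{equation}
where
\[
\beta(p,k)=\min\Big\{\sqrt{p\lceil p/k\rceil},\ \big\lceil p/\lfloor\sqrt k\rfloor\big\rceil\Big\}.
\]
In particular, $\Pi_{p,q}(r,k)=(1+o(1))\,p/\sqrt k$ whenever $r+k=o(p^2)$, uniformly in $q\ge p$.
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

The upper bound comes from a closed-form correction and does not involve the larger dimension $q$. For a short time window and many sensors, one additional term costs a factor of at most $p+1$, compared with the bound $\sqrt{pq}+1$ for loading by the identity.

The lower bound starts from (\ref{eq:test}). A $k$-term correction that raises the quadratic form at $w_m$ by one must have Frobenius norm at least $m/\sqrt k$, whereas the unstructured correction $w_mw_m^T$ has norm one. We therefore need a two-term matrix whose only defect of positivity lies near $w_m$. Its existence is not evident, because two-term matrices behave in many respects like diagonal ones. For instance, over the complex field the psd ones are sums of products of psd factors \cite{Car}.

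\begin{lemma}[A Two-Term Obstruction]\label{lem:two}
For every $m\ge1$ and $\epsilon>0$ there are a matrix $F=A_1\otimes B_1+A_2\otimes B_2$ with symmetric $m\times m$ factors and $A_1,B_1\succ0$, a symmetric matrix $E$, and a vector $x$, such that
\[
F+E\succ0,\qquad \|E-w_mw_m^T\|_F\le\epsilon,\qquad x^TFx=-1,\qquad\|x-w_m\|_2\le\epsilon .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

An $(r+k)$-term approximation may also alter the first $r$ terms. The next lemma removes that freedom at the expense of a few additional coordinates.

\begin{lemma}[Pinning the Leading Terms]\label{lem:pin}
Let $F=\sum_{i=1}^rA_i\otimes B_i$ have symmetric $m\times m$ factors, with $A_1,B_1\succ0$ and the others possibly zero. Let $F+E\succ0$ and $p,q\ge m+\lceil\sqrt{2r}\,\rceil$. Let $\tilde E$ be the extension of $E$ by zeros from $\RR^m\otimes\RR^m$ to $\RR^p\otimes\RR^q$. There are positive definite matrices $\Sigma_t$, $t>0$, such that $\sr(\Sigma_t-\tilde E)\le r$ and, for every $k\ge0$,
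\begin{equation}\label{eq:pin}
\liminf_{t\to\infty}e^+_{r+k}(\Sigma_t)\ge\inf\{\|M-E\|_F:\ F+M\succeq0,\ \sr(M)\le k\},
\end{equation}
where the infimum of the empty set is $\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{A Dimension-Free Bound}
The dependence on dimension disappears when the discarded spectrum is measured in $\ell_1$.

\begin{theorem}\label{thm:l1}
The following hold.
\begin{enumerate}
\item For every psd $\Sigma$ and every $r\ge0$,
\[
e^+_{r+1}(\Sigma)\le T_r(\Sigma)+\tfrac32\sigma_{r+1}(\Sigma)\qquad\text{and}\qquad e^+_{r+3}(\Sigma)\le T_r(\Sigma).
\]
\item For every $k\ge1$ and $\epsilon\in(0,1)$ there are $r$, $p=q$ and $\Sigma\succ0$ with $e^+_{r+k}(\Sigma)\ge(1-\epsilon)T_r(\Sigma)>0$.
\item For fixed $r\ge2$, $k\ge1$ and $s>1$, the ratio of $e^+_{r+k}(\Sigma)$ to $(\sum_{j>r}\sigma_j(\Sigma)^s)^{1/s}$ is unbounded over all dimensions and all $\Sigma\succ0$.
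\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Positivity is thus cheap when the Kronecker spectrum decays quickly. Consider the block Toeplitz covariances of \cite[Thm.~5]{TH}, whose lag-$\tau$ block satisfies $\|\Sigma(\tau)\|_F^2\le Cqu^{2|\tau|}$ with $0<u<1$. Each lag contributes one Kronecker product, of Frobenius norm at most $\sqrt p\,\|\Sigma(\tau)\|_F$. Summing over $|\tau|>L$ bounds $T_{2L+1}$, so
\[
e^+_{2L+4}(\Sigma)\le\frac{2\sqrt{Cpq}\;u^{L+1}}{1-u}.
\]
For fixed $C$ and $u$, a psd approximation with error $\epsilon$ therefore needs only $O(\log(pq/\epsilon))$ terms.

\subsection{Well-Conditioned Covariances}
The matrices that attain the constant in Theorem \ref{thm:main} are badly conditioned. The order of the lower bound does not depend on this.

\begin{theorem}\label{thm:well}
There are absolute constants $r_*\ge2$ and $\gamma\in(0,1]$ with the following property. For every $p=q\ge2$ there is a covariance matrix $\Sigma_*$, with all eigenvalues in $[\gamma/2,2]$, such that
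\[
e_{r_*}(\Sigma_*)\le\gamma\qquad\text{and}\qquad e_K^+(\Sigma_*)\ge\gamma\Big(\frac{p}{2\sqrt{K+r_*}}-1\Big)\quad\text{for all }K\ge1 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Here $\gamma p/2\le\|\Sigma_*\|_F\le2p$. The first $r_*$ Kronecker terms thus contain all but a fraction $4/p^2$ of the energy $\|\Sigma_*\|_F^2$. Yet when $K+r_*\le p^2/16$, every $K$-term covariance matrix has relative squared error at least $\gamma^2/(64(K+r_*))$. The construction uses a quantum expander obtained from a Cayley graph, as in \cite{Har}. The idea of isolating $w_p$ with a bounded number of product terms in this way is taken from Aharonov et al.\ \cite{AHL}.

\section{Application to PRLS}\label{sec:prls}
Let $\hat S_n=\sum_j\hat\sigma_j\hat A_j\otimes\hat B_j$ be the Kronecker SVD of the sample covariance matrix of $n$ independent $N(0,\Sigma_0)$ vectors. The PRLS estimator is the symmetric matrix
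\[
\hat\Sigma^\lambda=\sum_j(\hat\sigma_j-\lambda/2)_+\,\hat A_j\otimes\hat B_j .
\]

It can be indefinite already for $p=q=2$. For $z=(2,0,0,1)^T$, the matrix $zz^T$ has Kronecker spectrum $4,2,2,1$. Thresholding with $\lambda=2$ replaces its nonzero principal block $\left[\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right]$ by $\left[\begin{smallmatrix}3&1\\1&0\end{smallmatrix}\right]$, which is indefinite. By continuity the same happens on an open set of positive definite matrices. That set has positive probability whenever $n\ge4$ and $\Sigma_0\succ0$. (The argument for \cite[Thm.~1(2)]{TH} concludes that all the factors $\hat A_j$ are positive definite, which is incompatible with their orthogonality.)

In high dimensions the failure can be typical. Put
\[
\Delta_n=\cR(\hat S_n-\Sigma_0),\qquad\bar n=\max(p,q,n),\qquad\kappa=\frac{p^2+q^2+\log\bar n}{n}.
\]
By \cite[Thm.~3]{TH}, there is an absolute constant $C_0$ such that $\|\Delta_n\|_2\le C_0\|\Sigma_0\|_2\max(\kappa,\sqrt\kappa)$ with probability at least $1-2/\bar n$. We use the tuning rule of \cite[Thm.~4]{TH},
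\begin{equation}\label{eq:lambda}
\lambda=C_1\|\Sigma_0\|_2\max(\kappa,\sqrt\kappa),
\end{equation}
with any fixed $C_1\ge\max(4C_0,8)$. Define the \emph{corrected estimator}
\[
\tilde\Sigma^\lambda=\hat\Sigma^\lambda+A\otimes B,
\]
where $A\otimes B$ solves (\ref{eq:sdp}) for $F=\hat\Sigma^\lambda$. It is psd for every sample, and it equals PRLS whenever PRLS is psd.

\begin{theorem}\label{thm:stat}
Let $\lambda$ be given by (\ref{eq:lambda}). Each of the following holds with probability at least $1-2/\bar n$.
\begin{enumerate}
\item If $\Sigma_0=\Sigma_*$ and $C_2p\le n\le p^4$, where $C_2$ depends only on $C_1$, then $\hat\Sigma^\lambda$ has an eigenvalue at most $-\gamma/4$.
\item For any $\Sigma_0$, we have $\sr(\tilde\Sigma^\lambda)\le1+\#\{j:\sigma_j(\Sigma_0)>\lambda/4\}$ and
\begin{equation}\label{eq:oracle}
\|\tilde\Sigma^\lambda-\Sigma_0\|_F\le\|\tilde\Sigma^\lambda-\Sigma_0\|_\otimes\le\min_{r\ge0}\{12\,T_r(\Sigma_0)+3r\lambda\}.
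\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

In part 1 the number of variables is $p^2$, so the sample size may be as large as its square. Part 2 needs no lower bound on the eigenvalues of $\Sigma_0$. If $\sr(\Sigma_0)=r$ and $\kappa\le1$, the corrected estimator has at most $r+1$ terms and squared error $O(\|\Sigma_0\|_2^2\,r^2\kappa)$. For bounded $r$ this is the rate of \cite{TH}; for growing $r$ it is larger by a factor $r$. The change of approximation term from $e_r$ to $T_r$ cannot be avoided. Every psd estimator with $r+k$ terms has error at least $e^+_{r+k}(\Sigma_0)$ at every sample size, so Theorem \ref{thm:l1}(3) excludes a dimension-free bound by any $\ell_s$ tail with $s>1$.

\section{Conclusion}
We have determined the worst-case cost of requiring a Kronecker expansion to be a covariance matrix. Relative to the unconstrained Frobenius error, the cost with $k$ additional terms is asymptotically $\min(p,q)/\sqrt k$, and it appears in full as soon as the expansion has two terms. Relative to the sum of the discarded Kronecker singular values, the best constant is one for each fixed $k\ge3$. This sum is as easy to compute as the discarded energy, and it certifies that an accurate short covariance model exists.

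Two questions remain open. The first is whether a polynomial-time psd estimator with $O(r)$ terms can remove the extra factor $r$ noted after Theorem \ref{thm:stat}. The second is to find the price of positivity for arrays with three or more modes.

\appendices

\section{Proof of Lemma \ref{lem:prod} and Theorem \ref{thm:one}}
We use the operator monotonicity of the square root in the following form: if $Z$ is symmetric and $Z^2\preceq N$, then
\begin{equation}\label{eq:sqrt}
Z\preceq(Z^2)^{1/2}\preceq N^{1/2}.
\end{equation}
Since $E$ is symmetric,
\[
\begin{bmatrix}A^2\otimes I&E\\E&I\otimes B^2\end{bmatrix}
=\sum_j\sigma_j\begin{bmatrix}A_j\otimes I\\I\otimes B_j^T\end{bmatrix}\begin{bmatrix}A_j\otimes I\\I\otimes B_j^T\end{bmatrix}^T\succeq0 .
\]
For $\delta>0$, let $P=(A^2+\delta I)\otimes I$ and $Q=I\otimes(B^2+\delta I)$. These matrices are positive definite and commute. Taking a Schur complement gives $EP^{-1}E\preceq Q$, that is,
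\[
(P^{-1/2}EP^{-1/2})^2\preceq P^{-1}Q .
\]
By (\ref{eq:sqrt}), $P^{-1/2}EP^{-1/2}\preceq P^{-1/2}Q^{1/2}$, and hence $E\preceq P^{1/2}Q^{1/2}$. Letting $\delta\to0$ gives $E\preceq A\otimes B$. Also $\|A\|_F^2=\|B\|_F^2=\sum_j\sigma_j$, which proves the lemma.

The minimum on the right of (\ref{eq:sdp}) is attained, since the feasible set is closed and nonempty. It is at most the left side because $\|A\otimes B\|_\otimes=\|A\otimes B\|_F$. Applying the lemma to a minimizer gives the reverse inequality. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:two}}
We first construct a two-term quadratic form that is psd on lower triangular matrices, with a single null vector whose diagonal is almost constant. We then perturb the form and rescale the coordinates, so that only the diagonal of this vector remains. The null vector is an antisymmetrized product of two eigenvectors, a device familiar from non-colliding random walks \cite{KM}.

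\emph{1) Two eigenvectors on a path.} Fix $\eta>0$. Set $d_0=d_{m+1}=0$ and
\[
d_i=1+\eta\,i(m+1-i)\quad(1\le i\le m),\qquad
\phi_i=\sum_{j=1}^id_j-\frac12\sum_{j=1}^md_j\quad(0\le i\le m).
\]
The sequence $\phi$ is strictly increasing and $\phi_{m-i}=-\phi_i$, so $\phi_i$ has the sign of $2i-m$. The same is true of $d_i-d_{i+1}$, which equals $\eta(2i-m)$ for $0<i<m$, equals $-d_1$ for $i=0$, and equals $d_m$ for $i=m$. Hence there is a positive definite diagonal matrix $P$, indexed by $0,\dots,m$, with $P_{ii}\phi_i=d_i-d_{i+1}$ for all $i$.

Let $\Lambda$ be the Laplacian of the path on $0,\dots,m$, so that $z^T\Lambda z=\sum_{i=1}^m(z_i-z_{i-1})^2$. Then $\Lambda\mathbf 1=0$ and $\Lambda\phi=P\phi$. The tridiagonal matrix $H=\Lambda-P/2$ therefore satisfies
\[
H\mathbf1=-\tfrac12P\mathbf1,\qquad H\phi=\tfrac12P\phi .
\]
Consequently $G=H\otimes P+P\otimes H$ annihilates $W=\phi\otimes\mathbf1-\mathbf1\otimes\phi$, whose entries are $W_{(i,j)}=\phi_i-\phi_j$.

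\emph{2) Restriction to a triangle.} Let $\mathcal L=\{(i,j):0\le j<i\le m\}$, and let $G_{\mathcal L}$ be the principal submatrix of $G$ on $\mathcal L$. The off-diagonal entries of $G$ are negative between nearest neighbors of the grid and zero otherwise. A neighbor of a point of $\mathcal L$ lies in $\mathcal L$ or on the line $i=j$, where $W$ vanishes. Thus $G_{\mathcal L}$ annihilates the restriction $W_{\mathcal L}$, which is strictly positive. Expanding the squares and using $G_{\mathcal L}W_{\mathcal L}=0$ gives
\[
y^TG_{\mathcal L}\,y=\frac12\sum_{a,b\in\mathcal L,\ a\ne b}(-G_{ab})W_aW_b\Big(\frac{y_a}{W_a}-\frac{y_b}{W_b}\Big)^2 .
\]
Since $\mathcal L$ is connected in the grid, $G_{\mathcal L}$ is psd and its kernel is spanned by $W_{\mathcal L}$.

Let $H',P'$ be the principal submatrices of $H,P$ on $\{1,\dots,m\}$. Let $H'',P''$ be those on $\{0,\dots,m-1\}$, with index $j$ relabeled as $j+1$. Then $\mathcal L$ becomes the set of lower triangular positions of an $m\times m$ matrix, diagonal included, and the diagonal of $W_{\mathcal L}$ becomes $d=(d_1,\dots,d_m)$. Put
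\[
G'=H'\otimes P''+P'\otimes H'',\qquad y_0=W_{\mathcal L}/\|d\|_2,
\]
where $y_0$ is extended by zeros. On lower triangular matrices the quadratic form of $G'$ is psd, with kernel spanned by $y_0$. Let $v$ be the unit vector corresponding to $\diag(d)/\|d\|_2$. It is the diagonal part of $y_0$, so $v^Ty_0=1$.

\emph{3) Perturbation.} We use Finsler's lemma: if a quadratic form $Q_0$ is psd and a form $Q_1$ is positive definite on the kernel of $Q_0$, then $\alpha Q_0+Q_1$ is positive definite for large $\alpha$. This follows from compactness of the unit sphere.

Choose $c>0$ with $c\,y_0^T(P'\otimes P'')y_0=1$, and set
\[
F_0=\alpha G'-c\,P'\otimes P''.
\]
Then $y_0^TF_0y_0=-1$ for every $\alpha$. The form $-cP'\otimes P''+(1+\eta)vv^T$ takes the value $\eta>0$ at $y_0$. We can therefore fix $\alpha$ so that $F_0+(1+\eta)vv^T$ is positive definite on lower triangular matrices. Let $U$ be the coordinate projection onto the strictly upper triangular positions. A second application of Finsler's lemma gives $\alpha'>0$ with
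\begin{equation}\label{eq:finsler}
F_0+(1+\eta)vv^T+\alpha'U\succ0 .
\end{equation}
Moreover, for every $b\in\RR$,
\begin{equation}\label{eq:twoterms}
F_0=(\alpha H'+bP')\otimes P''+P'\otimes\big(\alpha H''-(b+c)P''\big),
\end{equation}
and both factors of the first term are positive definite when $b$ is large.

\emph{4) Rescaling.} For $s>1$ let $D=\diag(s,s^2,\dots,s^m)$ and $\Gamma=D\otimes D^{-1}$. The matrix $\Gamma$ multiplies position $(i,j)$ by $s^{i-j}$, so $\Gamma v=v$. Define
\[
F=\Gamma F_0\Gamma,\qquad E=(1+\eta)vv^T+\alpha'\,\Gamma U\Gamma,\qquad x=\Gamma^{-1}y_0 .
\]
By (\ref{eq:twoterms}), $F$ has the required two-term form. By (\ref{eq:finsler}), $F+E\succ0$. Also $x^TFx=y_0^TF_0y_0=-1$.

The numbers $\alpha$ and $\alpha'$ do not depend on $s$. As $s\to\infty$, we have $\Gamma U\Gamma\to0$, and $x\to v$ because $y_0$ is lower triangular. Finally, $v\to w_m$ as $\eta\to0$. Taking first $\eta$ small and then $s$ large completes the proof. \hfill$\blacksquare$

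\section{Proof of Lemma \ref{lem:pin}}
Write $\RR^p=\RR^{p-m}\oplus\RR^m$ and $\RR^q=\RR^{q-m}\oplus\RR^m$. The symmetric matrices of order $p-m$, and those of order $q-m$, form spaces of dimension at least $r$. Choose linearly independent symmetric matrices $C_1,\dots,C_r$ of order $p-m$ with $C_1=I$, and likewise $D_1,\dots,D_r$ of order $q-m$ with $D_1=I$. Take $C_i,D_i$ for $i\ge2$ so small that
\[
\sum_iC_i\otimes D_i,\qquad\sum_iC_i\otimes B_i,\qquad\sum_iA_i\otimes D_i
\]
are all positive definite. This is possible because $A_1,B_1\succ0$. Define
\[
F_t=\sum_{i=1}^r\begin{bmatrix}tC_i&0\\0&A_i\end{bmatrix}\otimes\begin{bmatrix}tD_i&0\\0&B_i\end{bmatrix},\qquad\Sigma_t=F_t+\tilde E .
\]
After a permutation of coordinates, $\Sigma_t$ is block diagonal. Its blocks are positive multiples of the three sums above, together with $F+E$. Hence $\Sigma_t\succ0$.

Suppose the left side of (\ref{eq:pin}) is a finite number $\ell$. Along a sequence $t\to\infty$, choose psd matrices $F_t+Z_t$ of separation rank at most $r+k$ with $\|Z_t-\tilde E\|_F\to\ell$. The $Z_t$ are bounded, so we may assume that they converge. Let $M_t$ be the principal submatrix of $Z_t$ on $\RR^m\otimes\RR^m$, and let $M=\lim M_t$. Then $F+M\succeq0$ and $\|M-E\|_F\le\ell$. It remains to show that $\sr(M)\le k$.

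Choose linear functionals $f_1,\dots,f_r$ with $f_i(C_j)=\delta_{ij}$. Map a $p\times p$ matrix to the vector consisting of the values of the $f_i$ on its leading diagonal block, followed by the entries of its trailing $m\times m$ block. Define a similar map on $q\times q$ matrices using the $D_i$. Applying these two linear maps to the two sides of $\cR(F_t+Z_t)$ produces a matrix of rank at most $r+k$, of the form
\[
\begin{bmatrix}t^2I_r+O(1)&t\,\mathsf B^T+O(1)\\ t\,\mathsf A+O(1)&\mathsf A\mathsf B^T+\cR(M_t)\end{bmatrix}.
\]
Here $\mathsf A$ and $\mathsf B$ have columns $\operatorname{vec}(A_i)$ and $\operatorname{vec}(B_i)$. For large $t$ the upper left block is invertible, with inverse $t^{-2}I_r+O(t^{-4})$. Its Schur complement therefore has rank at most $k$ and equals $\cR(M_t)+O(1/t)$. Passing to the limit gives $\rank\cR(M)\le k$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}
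\emph{1) Upper bound.} Write $\Sigma=F+E$, where $F$ is the sum of the first $r$ terms of the Kronecker SVD. It suffices to find $M\succeq E$ with $\sr(M)\le k$ and $\|M\|_F\le\beta(p,k)\|E\|_F$. Indeed, we then have $F+M\succeq\Sigma\succeq0$ and $\|F+M-\Sigma\|_F\le(\beta(p,k)+1)e_r(\Sigma)$.

We use the pinching inequality, a finite-dimensional case of the Pimsner--Popa inequality \cite{PP}. A psd matrix $N$ partitioned into an $\ell\times\ell$ array of equal square blocks satisfies
\begin{equation}\label{eq:pinch}
N\preceq\ell\,\diag(N_{11},\dots,N_{\ell\ell})\preceq\ell\,I_\ell\otimes\sum_iN_{ii}.
\end{equation}
The first step is $\|\sum_iN^{1/2}z_i\|_2^2\le\ell\sum_i\|N^{1/2}z_i\|_2^2$ for vectors $z_i$ supported on the separate blocks. We give one construction for each expression in $\beta(p,k)$.

First, partition $\{1,\dots,p\}$ into at most $k$ groups $g$ of size at most $\lceil p/k\rceil$, with coordinate projections $P_g$. Put $N=E^2$ and $N_g=\sum_{i\in g}N(i,i)$. The first inequality in (\ref{eq:pinch}) gives $E^2\preceq p\sum_gP_g\otimes N_g$. By (\ref{eq:sqrt}),
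\[
E\preceq M:=\sqrt p\sum_gP_g\otimes N_g^{1/2}.
\]
Here $\sr(M)\le k$ and $\|M\|_F^2=p\sum_g|g|\tr N_g\le p\lceil p/k\rceil\|E\|_F^2$.

Second, let $b=\lfloor\sqrt k\rfloor$ and $\ell=\lceil p/b\rceil$. Embed $\RR^p$ in $\RR^\ell\otimes\RR^b$ and extend $E$ by zeros. Regard $N=E^2$ as an $\ell\times\ell$ array of blocks of order $bq$. By (\ref{eq:pinch}) and (\ref{eq:sqrt}),
\[
E\preceq M':=\sqrt\ell\;I_\ell\otimes\Big(\sum_iN_{ii}\Big)^{1/2},\qquad\|M'\|_F=\ell\,\|E\|_F .
\]
With respect to $(\RR^\ell\otimes\RR^b)\otimes\RR^q$, the matrix $M'$ has left factors in the $b^2$-dimensional space $I_\ell\otimes\RR^{b\times b}$. Hence $\sr(M')\le k$. Its principal submatrix $M$ on $\RR^p\otimes\RR^q$ satisfies $M\succeq E$, $\sr(M)\le k$ and $\|M\|_F\le\ell\|E\|_F$.

\emph{2) Lower bound.} Let $m=p-\lceil\sqrt{2r}\,\rceil$, and take $F,E,x$ from Lemma \ref{lem:two}. Append $r-2$ zero terms to $F$ and apply Lemma \ref{lem:pin}. The resulting matrices satisfy $e_r(\Sigma_t)\le\|E\|_F\le1+\epsilon$.

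If $F+M\succeq0$, then $x^TMx\ge1$. For $k=0$ no such $M$ exists, so $e_r^+(\Sigma_t)\to\infty$ and $\Pi_{p,q}(r,0)=\infty$. For $k\ge1$, use (\ref{eq:test}) with $\|X\|_2\le m^{-1/2}+\epsilon$ to bound $\|M\|_F$ from below. Then (\ref{eq:pin}) gives
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}e^+_{r+k}(\Sigma_t)\ge\frac{1}{\sqrt k\,(m^{-1/2}+\epsilon)^2}-1-\epsilon .
\end{equation}
Letting $\epsilon\to0$ yields $\Pi_{p,q}(r,k)\ge m/\sqrt k-1$.

\emph{3) Asymptotics.} If $r+k=o(p^2)$, then $m=(1-o(1))p$ and $p/\sqrt k\to\infty$. The first expression in $\beta(p,k)$ is $(1+o(1))p/\sqrt k$ when $k\le\sqrt p$, and the second is $(1+o(1))p/\sqrt k$ when $k>\sqrt p$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:l1}}
\emph{1) Upper bounds.} Write $\Sigma=F+E$, where $F$ is the sum of the first $r$ terms of the Kronecker SVD. Put $T=T_r(\Sigma)$ and $\sigma=\sigma_{r+1}(\Sigma)$. Lemma \ref{lem:prod} gives a product $M\succeq E$ with $\|M\|_F=\|M\|_\otimes=T$. Then $F+M$ is psd and has at most $r+1$ terms. Trace duality gives $|\langle M,E\rangle|\le\sigma T$, and also $\|E\|_F^2\le\sigma T$. Hence
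\[
e^+_{r+1}(\Sigma)^2\le\|M-E\|_F^2\le T^2+3\sigma T\le(T+\tfrac32\sigma)^2 .
\]
Replacing $r$ by $r+2$ gives $e^+_{r+3}\le T_{r+2}+\frac32\sigma_{r+3}\le T_{r+2}+\sigma_{r+1}+\sigma_{r+2}=T_r$.

\emph{2) Optimality of the constant.} Fix $k$ and $0<\delta<1/4$. Let $m=2^\nu$, index the coordinates of $\RR^m$ by $u\in\{-1,1\}^\nu$, and let $J_i$ be the diagonal matrix with entry $u_i$ at position $u$. Set
\[
E=\frac1\nu\sum_{i=1}^\nu J_i\otimes J_i,\qquad F=\delta\,I\otimes I-E,\qquad r=\nu+1 .
\]
The $J_i$ are mutually orthogonal with Frobenius norm $\sqrt m$, so $\|E\|_\otimes=m$ and $\|E\|_F=m/\sqrt\nu$. We claim that, for $\nu$ large in terms of $k$ and $\delta$,
\begin{equation}\label{eq:cube}
F+M\succeq0\ \text{ and }\ \sr(M)\le k\quad\Longrightarrow\quad\|M\|_F\ge(1-2\delta)(1-4\delta)\,m .
\end{equation}
Given the claim, Lemma \ref{lem:pin} yields positive definite matrices with $T_r(\Sigma_t)\le m$ and
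\[
\liminf_{t\to\infty}e^+_{r+k}(\Sigma_t)\ge\big((1-2\delta)(1-4\delta)-\nu^{-1/2}\big)m .
\]
Part 2 follows by taking $\delta$ small, then $\nu$ large, and then $t$ large. Note that $e^+_{r+k}(\Sigma_t)>0$ forces $T_r(\Sigma_t)>0$.

To prove (\ref{eq:cube}), we may assume $\|M\|_F\le m$. Let $\mu(u,v)$ be the diagonal entry of $M$ at position $(u,v)$. The matrix $\mu$ is a submatrix of $\cR(M)$, so it has rank at most $k$. It satisfies
\[
\mu(u,v)\ge\frac{u^Tv}{\nu}-\delta\quad\text{for all }u,v,\qquad\mathbb E\,\mu(u,v)^2\le1,
\]
where the expectation is over independent uniform $u,v$. The SVD gives $\mu(u,v)=a(u)^Tb(v)$ with $a(u),b(v)\in\RR^k$, $\mathbb E\|a\|_2^2\le k$ and $\mathbb E\|b\|_2^2\le1$.

Let $\rho=\sqrt{k/\delta}$. Partition the ball of radius $\rho$ in $\RR^k$ into $N=N(k,\delta)$ cells of diameter at most $\delta/\rho$. Call the preimage of a cell under $a$ \emph{heavy} if it has probability at least $\delta/N$. By Markov's inequality, the heavy sets have total probability at least $1-2\delta$. The same holds for $b$.

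McDiarmid's inequality \cite{McD} states that a function on $\{-1,1\}^\nu$ that is $1$-Lipschitz for Hamming distance deviates from its mean by $h$ or more, in a given direction, with probability at most $e^{-2h^2/\nu}$. Apply it, in both directions, to the distance from a set. It follows that any two sets of probability at least $\delta/N$ are within Hamming distance $\sqrt{2\nu\log(N/\delta)}$ of each other.

For large $\nu$, a heavy set $\mathcal U$ for $a$ and a heavy set $\mathcal V$ for $b$ therefore contain points $u',v'$ with $u'^Tv'/\nu\ge1-\delta$. For all $(u,v)\in\mathcal U\times\mathcal V$ we obtain
\[
\mu(u,v)\ge\mu(u',v')-2\delta\ge1-4\delta .
\]
Thus $\mu\ge1-4\delta$ on at least $(1-2\delta)^2m^2$ pairs, which proves (\ref{eq:cube}).

\emph{3) Optimality of the norm.} Use the matrices $\Sigma_t$ in (\ref{eq:lower}). By Mirsky's theorem, the $\ell_s$ norm of $(\sigma_j(\Sigma_t))_{j>r}$ is at most that of $(\sigma_j(E))_{j\ge1}$. As $\epsilon\to0$ the latter tends to $m^{2/s-1}$, while the right side of (\ref{eq:lower}) tends to $m/\sqrt k-1$. For $s>1$ the ratio is unbounded in $m$. \hfill$\blacksquare$

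\section{Proof of Theorem \ref{thm:well}}
We use Kassabov's theorem \cite{Kas} in its spectral form. There are absolute constants $L$ and $\gamma\in(0,1]$ such that every finite symmetric group has an inverse-closed generating set $\mathcal G$, with $|\mathcal G|\le L$, for which all nontrivial eigenvalues of the normalized adjacency matrix of the Cayley graph are at most $1-\gamma$.

Let the symmetric group on $p+1$ letters act on the vectors in $\RR^{p+1}$ with zero sum, by orthogonal $p\times p$ matrices $O_g$. This representation is absolutely irreducible. By Schur's lemma, the vectors fixed by all $O_g\otimes O_g$ are the multiples of $w=w_p$. Put
\[
V=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}O_g\otimes O_g .
\]
Then $V$ is symmetric and $Vw=w$. The space $w^\perp$ is a sum of nontrivial irreducible representations, each of which occurs in the regular representation. Hence the spectrum of $V$ on $w^\perp$ lies in $[-1,1-\gamma]$. Set $r_*=L+1$ and
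\begin{equation}\label{eq:star}
F_*=(1-\gamma/2)I-V,\qquad\Sigma_*=F_*+\gamma\,ww^T .
\end{equation}
The eigenvalues of $\Sigma_*$ lie in $[\gamma/2,2]$. Since $\sr(F_*)\le r_*$, we have $e_{r_*}(\Sigma_*)\le\gamma$.

Now $w^TF_*w=-\gamma/2$. If $\Sigma'\succeq0$ and $\sr(\Sigma')\le K$, then (\ref{eq:test}) gives
\[
\frac\gamma2\le w^T(\Sigma'-F_*)w\le\frac{\sqrt{K+r_*}}{p}\,\|\Sigma'-F_*\|_F .
\]
The result follows from $\|\Sigma_*-F_*\|_F=\gamma$ and the triangle inequality. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:stat}}
We work on the event $\|\Delta_n\|_2\le\lambda/4$, which has probability at least $1-2/\bar n$. By the definition of soft thresholding, $\|\cR(\hat\Sigma^\lambda-\hat S_n)\|_2\le\lambda/2$.

\emph{1) Indefiniteness.} Since $n\le p^4$, we have $\sqrt\kappa\ge1/p$, and so $\lambda\ge4\gamma/p$. Since also $n\ge C_2p$, we have $\kappa\le4p/C_2$. For $C_2\ge4$ this gives $\lambda\le4C_1p/\sqrt{C_2}$. Choose $C_2$ so large that $\lambda\le\gamma p/(8r_*)$.

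By (\ref{eq:star}),
\[
\|\cR(\hat S_n-F_*)\|_2\le\lambda/4+\gamma/p\le\lambda/2 .
\]
Weyl's inequality gives $\hat\sigma_{r_*+1}\le\lambda/2$, so $\sr(\hat\Sigma^\lambda)\le r_*$. The matrix $\cR(\hat\Sigma^\lambda-F_*)$ thus has rank at most $2r_*$ and spectral norm at most $\lambda$. By (\ref{eq:test}),
\[
w^T\hat\Sigma^\lambda w\le-\frac\gamma2+\frac{2r_*\lambda}{p}\le-\frac\gamma4 .
\]

\emph{2) Oracle inequality.} Let $r_\lambda=\#\{j:\sigma_j(\Sigma_0)>\lambda/4\}$. Weyl's inequality gives $\hat\sigma_{r_\lambda+1}\le\lambda/2$. Hence $\sr(\hat\Sigma^\lambda)\le r_\lambda$, which proves the rank bound.

Put $E=\Sigma_0-\hat\Sigma^\lambda$. Then $\sigma_1(E)\le3\lambda/4$, and Weyl's inequality gives $\sigma_{j+r_\lambda}(E)\le\sigma_j(\Sigma_0)$ for all $j\ge1$. Using the first bound for the largest $2r_\lambda$ singular values and the second for the rest, we obtain
\[
\|E\|_\otimes\le\tfrac32r_\lambda\lambda+T_{r_\lambda}(\Sigma_0)\le6\sum_j\min\{\sigma_j(\Sigma_0),\lambda/4\}\le\tfrac32r\lambda+6\,T_r(\Sigma_0)
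\]
for every $r\ge0$. Since $\hat\Sigma^\lambda+E=\Sigma_0\succeq0$, Theorem \ref{thm:one} shows that the correction satisfies $\|A\otimes B\|_\otimes\le\|E\|_\otimes$. Therefore $\|\tilde\Sigma^\lambda-\Sigma_0\|_\otimes\le2\|E\|_\otimes$, which proves (\ref{eq:oracle}). \hfill$\blacksquare$

\end{document}
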